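# The Hardness of Approximating Optimal Spanning Trees and Their Extensions in Relational and Possibilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best tree approximation of a probability distribution is an optimum weight spanning tree. We study the corresponding problem for relations and possibility distributions on $n$ attributes, where the nonspecificity of the network is to be minimized. Every tree is within a factor $n$ of the optimum. We show that, unless P = NP, no polynomial time algorithm achieves a factor $n^{1-\varepsilon}$ if domain sizes are unrestricted. Extending the tree does not remove the difficulty: there is a constant $\delta>0$ such that, for every fixed $w$, it is NP-hard to come within a factor $n^\delta$ of the best tree with a hypertree whose cliques have size at most $w$. This holds even for domains of size $w^{O(1)}$. For binary attributes the best tree can be approximated within $O(\log n)$, whereas a factor $n^\delta$ is NP-hard for every sufficiently large fixed clique size.

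**Keywords:** Possibilistic Network, Optimal Spanning Tree, Spurious Tuples, Hardness of Approximation

## 1 Introduction

A graphical model represents a high-dimensional distribution by some of its low-dimensional marginals. Inference in it is efficient if the graph has hypertree structure and small cliques. Since data rarely admit an exact model of this kind, a learning algorithm has to look for a good approximation. For probability distributions and trees this problem was solved by Chow and Liu [3].

Borgelt and Kruse [1] use spanning trees for possibilistic networks as well, and improve the fit by extending them to hypertrees with cliques of size 3. They note that the guarantee of Chow and Liu is lost with the possibilistic edge weights they consider, and they propose to study extensions with larger cliques. This raises two questions. Could other weights, or an entirely different algorithm, restore an approximation guarantee? If not, can larger cliques at least make up for the failure to find the best tree?

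We show that, unless P = NP, a polynomial loss is unavoidable in both cases. Quality is measured by nonspecificity, which for a relation is the logarithm of the number of tuples the network admits. Section 2 determines the approximability of the best tree over unrestricted domains and gives an algorithm for binary attributes. Section 3 shows, again for unrestricted domains, that exponentially many spurious tuples cannot be avoided efficiently even if an almost perfect network of the form used in [1] exists. Section 4 contains the main construction, which compares hypertrees with the best tree over domains of bounded size.

## 2 Optimal Spanning Trees

Let $R$ be a nonempty relation on $n$ attributes, given as a list of tuples. The domain of an attribute is the set of values it takes in $R$. For a graph $G$ on the attributes, let $R_G$ be the set of all tuples that agree on each clique of $G$ with some tuple of $R$. This is the join of the projections of $R$ to the cliques, and it is the smallest relation containing $R$ that a network with graph $G$ can represent. The tuples in $R_G\setminus R$ are called *spurious*. We write

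$$h(G)=\log_2|R_G|.$$

For a possibility distribution $\pi$, the network $\pi_G$ is the minimum of the maximum projections of $\pi$ to the cliques. Its *nonspecificity* is the integral of $\log_2|[\pi_G]_\alpha|$ over its nonempty $\alpha$-cuts [11, 1]. If $\pi$ is a positive constant on $R$ and zero elsewhere, this is proportional to $h(G)$. Our lower bounds for relations therefore hold for possibilistic networks too. Since $|R|\le|R_G|\le|R|^n$, every graph is optimal up to a factor $n$.

A graph has *hypertree structure* if it is chordal. We call it a *$w$-hypertree* if in addition its cliques have at most $w$ nodes. We use the following standard facts about $w$-hypertrees [7, 10].

* The nodes can be ordered so that the earlier neighbors of each node, its *parents*, form a clique. In particular, $w$ colors suffice to color the graph.
* The treewidth is less than $w$. Hence there is no $K_{w+1}$ minor, and a simple minor with $m$ nodes has at most $wm$ edges.
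* The maximal cliques can be arranged in a join tree, so $|R_G|$ can be computed in polynomial time. Conversely, the intersection graph of subtrees of a tree is chordal, and the subtrees in any of its cliques have a common node.

Earlier work on relations mostly concerns exact decomposition. A tree without spurious tuples can be found in polynomial time if there is one, as shown by Dechter [5]; see also [6]. Meiri, Dechter and Pearl [16] suggest using the output of such an algorithm as an approximation otherwise. Gottlob [12] proved that decomposability into all $k$-ary projections is coNP-complete for $k\ge2$, but this problem has no hypertree requirement.

Closest to our problem is the search for approximate acyclic schemes by Kenig et al. [13], which uses an entropy criterion. Kenig and Weinberger [14] show that this criterion bounds the number of spurious tuples from below, and they obtain upper bounds for random relations. In the probabilistic setting, optimal 3-hypertrees are NP-hard to find [17], and optimal polytrees with two parents per node are hard to approximate within some constant [4]. We know of no earlier inapproximability result for $h$.

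We begin with a simple observation. Call a node of an oriented forest *plain* if it has exactly one incoming and one outgoing edge.

**Lemma 1:** If an oriented forest has at most $r$ sources and at most $r$ sinks, then at most $4r$ of its nodes are not plain, and the plain nodes induce at most $4r$ directed paths.

**Proof:** A node that is not plain is a source, a sink, or has degree at least 3. There are at most $2r$ leaves, and hence at most $2r$ nodes of degree at least 3. Replacing each maximal path of plain nodes by an edge gives a forest on the other nodes, which has at most $4r$ edges. □

Next we show that choosing a tree is as hard as coloring a graph. In the relation we construct, a good tree must consist of few increasing paths. Moreover, a path that visits both ends of an edge of the graph admits spurious detours from the zero tuple, and such detours combine independently.

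**Lemma 2:** From a graph $H$ with $n\ge4$ nodes and chromatic number $\chi$ one can construct in polynomial time a relation $R$ with $n$ attributes and at most $n^4$ tuples such that

(a) some spanning tree $T$ satisfies $|R_T|\le n^{24\chi}$, and

(b) from any spanning tree $T$ one can compute in polynomial time a proper coloring of $H$ with at most $6\log_n|R_T|$ colors.

**Proof:** The attributes are the nodes $1,\dots,n$ of $H$. Let $K=n^2$. The relation contains the zero tuple and, for each $i\le K$, the following tuples.

* For each node $u$, the tuple $P_u^i$ has the value $p_u^i$ at all attributes $\ge u$ and 0 elsewhere.
* For each node $v$, the tuple $Q_v^i$ has the value $q_v^i$ at all attributes $\le v$ and 0 elsewhere.
* For each edge $e=\{u,v\}$ with $u<v$, the tuple $E_e^i$ has the value $p_u^i$ at $u$, the value $q_v^i$ at $v$, and the value $e^i$ elsewhere.

All these symbols are distinct. There are at most $1+K(2n+\binom n2)\le n^4$ tuples, and equally many symbols.

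(a) Connect each class of an optimal coloring into an increasing path, and link the paths arbitrarily to form a tree. Read a tuple of $R_T$ along one of the paths and divide it into maximal runs of equal symbols.

A change to $e^i$ can occur only directly after an end of $e$, and a change from $e^i$ only on arriving at an end of $e$. The path does not contain both ends of $e$, so edge symbols occur only in the first and the last run. The only changes that involve no edge symbol are from a $q$-symbol to 0 and from 0 to a $p$-symbol. Hence there are at most five runs. This leaves at most $(n^4)^5n^4=n^{24}$ possibilities for each path.

(b) Let $r=\log_K|R_T|$. Call a set of attributes *free* if at least $K$ tuples of $R_T$ vanish outside it. If free sets are pairwise disjoint and not joined by edges of $T$, their tuples can be combined independently. Such a family therefore has at most $r$ members.

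Direct each edge of $T$ towards its larger end. A sink $u$ is free, because the tuples $P_u^i$ vanish at all its neighbors. A source $v$ is free because of the tuples $Q_v^i$. So Lemma 1 applies.

Suppose that a path of plain nodes contains both ends $u<v$ of an edge $e$ of $H$. Consider the tuple that equals $E_e^i$ on the subpath from $u$ to $v$ and is 0 elsewhere. It agrees with $P_u^i$ on the edge entering $u$ and with $Q_v^i$ on the edge leaving $v$. No other edge of $T$ leaves the subpath. Thus the subpath is free.

Now cut each path of plain nodes greedily into segments, starting a new segment whenever the next node is adjacent in $H$ to a node of the current one. Every segment except the last one of its path contains, together with the following node, a free subpath. Group these segments by their position on the path modulo 3. Within a group the free subpaths are disjoint and not adjacent, so there are at most $3r$ such segments in all.

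There are also at most $4r$ last segments and at most $4r$ nodes that are not plain. Giving each segment and each of these nodes its own color yields a proper coloring with at most $11r\le6\log_n|R_T|$ colors. □

We combine this with two known results. For every $\varepsilon>0$ it is NP-hard to approximate the chromatic number within $n^{1-\varepsilon}$ [18]. For every sufficiently large constant $k$ it is NP-hard to color a $k$-colorable graph with $k^{(\log k)/25}$ colors [15].

**Theorem 1:** Assume P ≠ NP and let domain sizes be unrestricted.

(a) For no $\varepsilon>0$ does a polynomial time algorithm always find a spanning tree whose nonspecificity is within a factor $n^{1-\varepsilon}$ of that of the best spanning tree.

(b) For no integer $C\ge1$ does a polynomial time algorithm find a spanning tree $T$ with $|R_T|\le|R|^C$ whenever some spanning tree has at most $|R|^{1/C}$ spurious tuples.

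**Proof:** By Lemma 2, an algorithm as in (a) would color $H$ with at most $144\,n^{1-\varepsilon}\chi$ colors.

For (b) let $H$ be $k$-colorable. Add $n^{24kC}$ constant tuples to the relation of Lemma 2, each with a new symbol. They create no spurious tuples in any spanning tree, so the hypothesis of (b) holds. The enlarged relation has at most $n^{25kC}$ tuples. By Lemma 2(b) the algorithm would give a coloring with at most $150kC^2$ colors, which is less than $k^{(\log k)/25}$ for large $k$. □

In the worst case, then, no efficiently computable evaluation measure does substantially better than an arbitrary tree. Binary attributes are an exception.

**Theorem 2:** If all attributes are binary, a spanning tree whose nonspecificity is within a factor $16\log_2(n+1)$ of that of the best spanning tree can be found in polynomial time.

**Proof:** We may assume $|R|\ge2$. Write $A\le A'$ if this inequality holds in all tuples of $R$. Compute a partition of the attributes into the least number $k$ of chains, using bipartite matching [9]. Turn each chain into a path and link the paths. A path admits at most $n+1$ tuples, so the resulting tree has nonspecificity at most $k\log_2(n+1)$.

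It remains to show that $k\le16h(T)$ for every tree $T$. Delete the constant attributes and all edges that admit four pairs of values. Working outward from a root in each component, negate attributes so that every remaining edge expresses an equality or an inequality $A\le A'$. Contract the equalities and direct the inequalities upward.

Any set of sinks can be raised in the all-zero tuple, and any set of sources can be lowered in the all-one tuple. So there are at most $h(T)$ of each, and by Lemma 1 the forest splits into at most $8h(T)$ directed paths. On each path the negated attributes form one chain and the others form another. Constant attributes fit into any chain. □

## 3 Extending Spanning Trees

Following [1], we call a graph an *extended tree* if it results from a spanning tree by adding an acyclic set of edges, each joining two nodes with a common neighbor in the tree. Any spanning tree may serve as the starting point. Extended trees are 3-hypertrees [1].

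For this class we obtain a much larger gap than in Theorem 1(b), even if the learning algorithm may use large cliques. The idea is that a large group of attributes can force a hypertree to contain one of two prescribed edges, and that inconsistent choices produce a large complete minor.

The *sum* of several relations on the same attributes is their union after their values have been renamed apart. For any $G$, the network of the sum contains the networks of the summands. If $G$ is connected, it is their disjoint union.

**Theorem 3:** For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following two cases are NP-hard to distinguish, for relations with unrestricted domain sizes and $|R|\le n^{O(1/\varepsilon)}$.

(a) Some extended tree has at most $|R|^\varepsilon$ spurious tuples.

(b) Every $n^\delta$-hypertree $G$ satisfies $|R_G|\ge2^{n^{1-\varepsilon}}$.

**Proof:** We reduce from 3SAT with $m\ge10$ clauses, each on three distinct variables. Choose an integer $k\ge2$ with $9/(k+7)\le\varepsilon$.

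For each clause take a separate copy of $K_{m+1}$. Subdivide each of its edges into a path of three *links*, labeled with the three literals of the clause. All nodes obtained in this way are attributes, called *hubs*. There are $m(m+1)^2$ hubs and at most $2m^3$ links.

A *conflict* is a pair $\{e,f\}$ of links with complementary labels. Such links belong to different clauses and are therefore disjoint. Each of the at most $2m^6$ conflicts receives $m^k$ further attributes, its *leaves*. We add isolated hubs until $n=m^{k+7}$ and set $\delta=1/(k+7)$, so that $n^\delta=m$.

For each conflict $\{e,f\}$ and each choice of $a\in e$ and $b\in f$ we define a relation. It contains the zero tuple and one tuple $t_y$ for each leaf $y$ of the conflict. The tuple $t_y$ has the value $y$ at $a$ and $b$, the value 1 at $y$, and 0 elsewhere. Let $R$ be the sum of these at most $n$ relations and of $n^{\lceil3/\varepsilon\rceil}$ relations with one tuple each.

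Suppose the formula is satisfiable. The links whose labels are false under a satisfying assignment form a forest, because each subdivided edge loses a link. Complete this forest to a tree on the hubs. It contains a link of every conflict. Attach the leaves of the conflict to one end of that link, which gives a spanning tree, and add edges from them to the other end. The added edges form stars, so the result is an extended tree.

In the summand for $\{e,f\}$, $a$ and $b$, each leaf of the conflict is adjacent to $a$ or $b$ and is determined by it. All remaining attributes other than $a$ and $b$ are constant. The network of this summand thus has at most $(m^k+1)^2\le n^2$ tuples. Altogether there are at most $n^3\le|R|^\varepsilon$ spurious tuples.

Now suppose the formula is unsatisfiable, and let $G$ be an $m$-hypertree. If $G$ contained a link of every conflict, then for each variable it would contain all links of one of the two literals. Make these literals false. Some clause is then false, so $G$ would contain a subdivision of $K_{m+1}$, which is impossible. Hence both links of some conflict $\{e,f\}$ are missing from $G$.

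In a chordal graph the common neighbors of two nonadjacent nodes form a clique. So all but at most $2m$ leaves of this conflict are nonadjacent to some $a\in e$ and to some $b\in f$. A quarter of them share the same $a$ and $b$. Since $G$ is $m$-colorable, these contain an independent set $I$ with

$$|I|\ \ge\ \frac{m^k-2m}{4m}\ \ge\ m^{k-2}\ \ge\ n^{1-\varepsilon}.$$

In the summand for $\{e,f\}$, $a$ and $b$, set any subset of $I$ to 1 and everything else to 0. A clique contains at most one leaf $y\in I$, and if it does, it contains neither $a$ nor $b$. On every clique the tuple therefore agrees with some $t_y$ or with the zero tuple. Thus $|R_G|\ge2^{|I|}$. □

## 4 Bounded Domains

Two possibilities remain. The lower bounds above use domains that grow with $n$, so small domains might be easier. Also, an algorithm that may use large cliques might at least compete with the best *tree*. The following theorem gives a polynomial lower bound even when both relaxations are made at once.

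**Theorem 4:** There are absolute constants $C$ and $\delta>0$ such that, unless P = NP, the following holds for every fixed $w\ge2$. No polynomial time algorithm finds, for every relation with at most $w^C$ values per attribute, a $w$-hypertree $G$ with

$$h(G)\ \le\ n^\delta\min\{h(T): T\text{ a spanning tree}\}.$$

If domain sizes are unrestricted, the same holds for $w=n^\delta$.

In the construction, a tuple spells out an address letter by letter, and only attributes stored at that address may vary. A good tree transmits every letter. To do so it needs attributes for which adjacent nodes of a graph compete, and a 3-coloring resolves this competition. Without a good coloring, any $w$-hypertree loses part of a constant fraction of the letters on average, and these losses multiply.

**Proof:** There is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish 5-regular graphs that are 3-colorable from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic [8]. Let $H$ be such a graph.

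*The relation.* Put $\eta=\gamma^3/128$. Let $B$ be the least multiple of 5 with $B^{\eta/2}\ge2^{32}w^6$. Then $12w/\eta\le B\le w^{O(1)}$. Let $L\ge1$ be least with $B^L\ge|V(H)|$, and put $\Lambda=B^{4L}$.

Replace each node of $H$ by $B/5$ copies and each edge by a complete bipartite graph. The resulting graph $H'$ is $B$-regular and has $N\le B^{2L}/2$ nodes. It is 3-colorable if $H$ is. Otherwise every 3-coloring of $H'$ leaves at least a fraction $\gamma$ of its edges monochromatic, as one sees by picking a random copy of each node. Number the edges at each node $u$ of $H'$ as $e(u,1),\dots,e(u,B)$.

A *letter* is a quadruple $\rho=(\rho^0,\rho^1,\rho^2,\rho^3)\in\{1,\dots,B\}^4$. An *address* $s=(u,\sigma_1,\dots,\sigma_L)$ consists of a node of $H'$ and $L$ letters. There are two kinds of attributes.

* The *control attributes* of level $\ell\in\{1,\dots,L\}$ are the *selectors* $S(\sigma,u,c)$ and the *relays* $E(\sigma,e,c)$. Here $\sigma$ is a word of $\ell-1$ letters, $u$ is a node and $e$ an edge of $H'$, and $c\in\{1,2,3\}$.
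* The *leaves* are the attributes $Y(s,\lambda)$, where $s$ is an address and $\lambda\in\{1,\dots,\Lambda\}$.

For an address $s=(u,\sigma_1,\dots,\sigma_L)$ we define a tuple $t_s$. For each $\ell$ and $c$, with $\sigma=\sigma_1\cdots\sigma_{\ell-1}$, it has the values

$$S(\sigma,u,c)=\sigma_\ell^c,\qquad E\big(\sigma,e(u,\sigma_\ell^c),c\big)=(u,\sigma_\ell).$$

Let $D(s)$ be the set of these $6L$ attributes. All other values of $t_s$ are 0. The tuple $t_{s,\lambda}$ is obtained from $t_s$ by setting $Y(s,\lambda)=1$. The relation $R$ consists of all $t_s$ and all $t_{s,\lambda}$.

Each attribute has at most $d=2B^3+1\le w^C$ values, for an absolute constant $C$. There are at most $6N\Lambda/B^3$ control attributes and exactly $N\Lambda^2$ leaves. So $n\le2N\Lambda^2\le B^{10L}$, and the construction takes time polynomial in $|V(H)|$ and $w$.

*The colorable case.* Let $c(u)$ be a proper 3-coloring of $H'$. For each $u$, with $c=c(u)$, and each word $\sigma$, attach the relays $E(\sigma,e,c)$ with $u\in e$ to $S(\sigma,u,c)$. No relay is attached twice, because the coloring is proper. For each letter $\rho$, attach $S(\sigma\rho,u,c)$ to $E(\sigma,e(u,\rho^c),c)$. At level $L$, attach the leaves of the address $(u,\sigma\rho)$ instead. Complete this forest to a spanning tree $T$.

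Suppose a tuple of $R_T$ has the value 1 at a leaf of $s=(u,\sigma_1,\dots,\sigma_L)$. The relay above this leaf must have the value $(u,\sigma_L)$. The selector above that must have the value $\sigma_L^c$, the next relay the value $(u,\sigma_{L-1})$, and so on up to level 1. Reading downward from the level 1 selector of $u$ recovers $s$. Thus, once the control attributes are fixed, at most one address for each $u$ can have nonzero leaves. Consequently

$$h(T)\ \le\ \frac{6N\Lambda}{B^3}\log_2d+N\Lambda\ <\ 2N\Lambda. \tag{1}$$

*The other case.* Let $G$ be any $w$-hypertree, ordered so that the parents of each attribute form a clique. We show in four steps that

$$h(G)\ \ge\ 2N\Lambda\cdot B^{\eta L/2}. \tag{2}$$

*Step 1: Many levels are open.* Let $g$ and $b$ be control attributes of levels $k\le k'$, with $b$ a parent of $g$. Call $(g,b)$ a *back arc* if $k<k'$ or $b$ is a relay, and say that it *spans* the levels $k,\dots,k'$. Level $\ell$ is *open* for the address $s$ if

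(i) no back arc with both ends in $D(s)$ spans $\ell$, and

(ii) no relay of level $\ell$ in $D(s)$ is adjacent in $G$ to a selector of level $\ell$ in $D(s)$.

We claim that each level is open with probability at least $\eta$ for a uniformly random address $s$.

A selector of level $k$ lies in $D(s)$ with probability $1/(NB^{4k-4})$, and a relay with probability $2/(NB^{4k-3})$. For every back arc,

$$\Pr[\,b\in D(s)\mid g\in D(s)\,]\ \le\ B^{-1-(k'-k)}.$$

For $k<k'$ this follows from the two probabilities just stated. For $k=k'$, two distinct relays with the same $c$ never both lie in $D(s)$. In all remaining cases $b\in D(s)$ prescribes, given $u$, a coordinate of $\sigma_k$ that $g\in D(s)$ does not constrain. The set $D(s)$ has six attributes per level, each with fewer than $w$ parents. Hence (i) fails with probability at most

$$\sum_{k\le\ell}6w\,B^{-1-(\ell-k)}\ \le\ 12w/B\ \le\ \eta.$$

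For (ii) fix the word $\sigma$ of the first $\ell-1$ letters. Say that an end $u$ of $e$ *owns* $E(\sigma,e,c)$ if this relay is adjacent to one of the three selectors $S(\sigma,u,\cdot)$. At most $3wN$ edges $e$ have a relay owned by both ends. Indeed, contracting one such relay for each $e$ gives a minor of $G$ on $3N$ selectors, with a different edge for each $e$.

Let $q(u,c)$ be the fraction of the edges $e$ at $u$ for which $u$ does not own $E(\sigma,e,c)$. Color each $u$ with a color $c(u)$ that minimizes $q(u,c)$. At least $\gamma BN/2$ edges are monochromatic. For all but $3wN$ of them, some end does not own the relay of their color. Therefore

$$\frac1N\sum_u q(u,c(u))\ \ge\ \frac\gamma2-\frac{3w}B\ \ge\ \frac\gamma4 .$$

The coordinates of $\sigma_\ell$ are independent. By convexity, (ii) thus holds with probability

$$\frac1N\sum_u\prod_{c=1}^3q(u,c)\ \ge\ \frac1N\sum_u q(u,c(u))^3\ \ge\ (\gamma/4)^3=2\eta .$$

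This proves the claim. If $o(s)$ is the number of open levels, Jensen's inequality gives

$$\mathrm E_s\big[B^{o(s)}\big]\ \ge\ B^{\eta L}. \tag{3}$$

*Step 2: What a leaf sees of an open level.* For a leaf $y=Y(s,\lambda)$, let $A(y)$ consist of $y$ and all attributes reached from it by repeatedly passing to a parent in $D(s)$. List $A(y)$ from last to first in the order of $G$ as $y=a_0,a_1,a_2,\dots$

Each $a_{j+1}$ is a parent of $a_j$. To see this by induction, take the largest $i\le j$ such that $a_{j+1}$ is a parent of $a_i$. If $i<j$, then $a_{i+1}$ is also a parent of $a_i$. These two parents are adjacent, so $a_{j+1}$ is a parent of $a_{i+1}$, contrary to the choice of $i$.

Let $\ell$ be open for $s$. By (i), the sequence $a_1,a_2,\dots$ never steps from level $\ell$ to a larger level, nor from a smaller level to a level $\ge\ell$. Its members of level $\ell$ are therefore consecutive. Again by (i), only the first of them can be a relay, and by (ii) such a relay is not followed by a selector of level $\ell$. So at an open level, $A(y)$ contains either no relay, or one relay and nothing else.

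*Step 3: A random experiment.* Choose independent uniform letters $\tau_1,\dots,\tau_L$ and assign a *target* value to every control attribute. A selector $S(\sigma,u,c)$ of level $\ell$ has the target $\tau_\ell^c$. A relay $E(\sigma,e,c)$ of level $\ell$ independently picks a random end $u$ of $e$. Its target is $(u,\rho)$, where $\rho$ is $\tau_\ell$ with coordinate $c$ replaced by the number of $e$ at $u$.

Consider a leaf $y=Y(s,\lambda)$ with $s=(u,\sigma_1,\dots,\sigma_L)$. By Step 2, at each open level one coordinate of $\tau_\ell$ has no influence on the targets in $A(y)$. It is coordinate 0 if there is no relay, and coordinate $c$ if there is a single relay $E(\sigma,e,c)$. Suppose that all other coordinates of $\tau_1,\dots,\tau_L$ agree with $s$ and that all $3L$ relays in $D(s)$ pick $u$. Then the targets in $A(y)\setminus\{y\}$ are the values of $t_s$. This happens with probability $2^{-3L}B^{o(s)}/\Lambda$.

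Independently, we thin out the relation. A pair $(s,\lambda)$ has $4L+2$ *features*: the node $u$, the triples $(\ell,j,\sigma_\ell^j)$ with $1\le\ell\le L$ and $0\le j\le3$, and the index $\lambda$. Keep every possible feature independently with probability $1/w$. Let $R'$ consist of the tuples $t_s$ and $t_{s,\lambda}$ for those pairs all of whose features are kept. Call an attribute *dead* if it is 0 throughout $R'$.

An attribute outside $D(s)\cup\{y\}$ can be made dead by discarding at most two features that $(s,\lambda)$ does not have. Indeed, a selector or a leaf is nonzero only for pairs that have a certain list of features, and $(s,\lambda)$ lacks one of these. For a relay there are two such lists, one for each end of its edge. The members of $A(y)$ have at most $7wL$ parents outside $A(y)$, and none of these lies in $D(s)\cup\{y\}$.

Call $y$ *good* if the following three conditions hold:

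* the features of $(s,\lambda)$ are kept;
* all parents of members of $A(y)$ are in $A(y)$ or dead;
* the targets in $A(y)\setminus\{y\}$ are the values of $t_s$.

Since $(1-1/w)^w\ge1/4$,

$$\Pr[y\text{ is good}]\ \ge\ w^{-(4L+2)}\Big(1-\frac1w\Big)^{14wL}2^{-3L}\,\frac{B^{o(s)}}{\Lambda}\ \ge\ \big(2^{31}w^6\big)^{-L}\,\frac{B^{o(s)}}{\Lambda}.$$

We sum over the $N\Lambda^2$ leaves and use (3) and the choice of $B$. The expected number of good leaves is at least

$$N\Lambda\Big(\frac{B^\eta}{2^{31}w^6}\Big)^L\ \ge\ 2N\Lambda\cdot B^{\eta L/2}.$$

Fix an outcome with at least this many good leaves.

*Step 4: The good leaves vary independently.* Give the leaves arbitrary targets in $\{0,1\}$. We build a tuple $x$ in the order of $G$, so that on every clique processed so far it agrees with a tuple of $R'$. The parents of the next attribute form such a clique, so some tuples of $R'$ agree with $x$ on them. If one of these has the target value at the new attribute, we take that value. Otherwise we take the value of any of them. In the end $x\in R_G$, and $x$ is 0 at all dead attributes.

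Let $y=Y(s,\lambda)$ be good, and let $t$ be whichever of $t_s$ and $t_{s,\lambda}$ has the target value at $y$. Then $t\in R'$. By induction along the order, $x$ agrees with $t$ on the parents of each member of $A(y)$, since each parent is an earlier member or is dead. So every member of $A(y)$ receives its target, including $y$. All patterns on the good leaves therefore occur in $R_G$, which proves (2).

As $n\le B^{10L}$, the gap between (1) and (2) exceeds $n^{\eta/20}$. This proves the first statement for every $\delta\le\eta/20$. For the second take $w=|V(H)|$. Then $L=1$ and $n\le w^{10C}$, so $w\ge n^\delta$ if also $\delta\le1/(10C)$. □

If the competing model is a hypertree instead of a tree, two values per attribute suffice. We encode each value so that a clique learns nothing about it unless the clique contains most of its bits. Such encodings are a weak form of the resilient functions of [2].

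**Theorem 5:** There is an absolute constant $\delta>0$ such that, unless P = NP, the following holds for every sufficiently large fixed $k$. No polynomial time algorithm finds, for every relation on $n$ binary attributes, a $2^{\delta k}$-hypertree whose nonspecificity is within a factor $n^\delta$ of that of the best $k$-hypertree.

**Proof:** Let $\delta\le\min\{\eta/20,\,1/(64C)\}$, and take the relation $R$ of Theorem 4 with $w=\lfloor2^{\delta k}\rfloor$. Put $K=16\lceil\log_2d\rceil$. Then $K\le B$, and $2K\le k$ for large $k$.

For each control attribute choose a decoding map from $\{0,1\}^K$ to its domain that takes every value on every subcube with at least $K/4$ free coordinates. A random map fails with probability at most $d\,3^K\exp(-2^{K/4}/d)<1$. So such a map exists, and it can be found in constant time. Fix a standard code word for each value.

Replace each control attribute by $K$ bits and keep the leaves. Let $R^*$ consist of all encodings of tuples of $R$ that use nonstandard code words for at most $w$ attributes. This relation has polynomial size and at most $2N\Lambda^2\le B^{10L}$ attributes.

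In the colorable case, replace each edge of $T$ by a clique on the bits of its two ends. This gives a $k$-hypertree, and every tuple of its network decodes to a tuple of $R_T$. As in (1), its nonspecificity is at most $6KN\Lambda/B^3+N\Lambda<2N\Lambda$.

In the other case let $G^*$ be a $w$-hypertree on the binary attributes, and fix a join tree for it. Call a maximal clique *heavy* for a control attribute if it contains more than $3K/4$ of its bits, and heavy for a leaf if it contains the leaf. Assign to each original attribute the smallest subtree containing its heavy cliques. Let $G$ be the intersection graph of these subtrees, where attributes without heavy cliques are isolated.

Any two heavy cliques of an attribute share one of its bits. Hence every clique in its subtree contains one of its bits, and $G$ is a $w$-hypertree.

Let $x\in R_G$ have the standard encoding $x^*$, and let $Q$ be a maximal clique of $G^*$. The attributes for which $Q$ is heavy form a clique of $G$, so some $t\in R$ agrees with $x$ on them. At most $w$ other attributes have bits in $Q$, and each of them has at least $K/4$ bits outside $Q$. Their values in $t$ can therefore be encoded so as to agree with $x^*$ on $Q$. This gives a tuple of $R^*$ that agrees with $x^*$ on $Q$. Hence $x^*\in R^*_{G^*}$, so $|R^*_{G^*}|\ge|R_G|$ and (2) applies. □

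## 5 Conclusions and Future Work

The missing guarantee noted in [1] cannot be restored by a better evaluation measure, unless P = NP. Table 1 summarizes the bounds.

| values per attribute | compared with the best | output | factor | source |
|---|---|---|---|---|
| unrestricted | tree | tree | $n^{1-\varepsilon}$ is NP-hard | Theorem 1 |
| 2 | tree | tree | $O(\log n)$ is achievable | Theorem 2 |
| unrestricted | extended tree | $n^{\delta(\varepsilon)}$-hypertree | $n^{1-\varepsilon}$ is NP-hard | Theorem 3 |
| $w^{O(1)}$, $w$ fixed | tree | $w$-hypertree | $n^\delta$ is NP-hard | Theorem 4 |
| unrestricted | tree | $n^\delta$-hypertree | $n^\delta$ is NP-hard | Theorem 4 |
| 2 | $k$-hypertree, $k$ large and fixed | $2^{\delta k}$-hypertree | $n^\delta$ is NP-hard | Theorem 5 |

Table 1: Approximating the least nonspecificity of a network for a relation. A factor $n$ is always achievable.

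The exponents $1-\varepsilon$ are best possible. The constants in Theorems 4 and 5 are not optimized: $\delta$ is very small, and the required domain and clique sizes are very large. It remains to find the true exponent for bounded domains, and to decide whether polynomial hardness already begins with trees over three values or with 3-hypertrees over two. All our lower bounds concern the worst case, so they leave room for guarantees under assumptions on the data.

## References

[1] C. Borgelt and R. Kruse. *Learning Graphical Models by Extending Optimal Spanning Trees.* University of Magdeburg, Germany

[2] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky. The Bit Extraction Problem or t-Resilient Functions. *Proc. 26th IEEE Symp. on Foundations of Computer Science*, 1985

[3] C.K. Chow and C.N. Liu. Approximating Discrete Probability Distributions with Dependence Trees. *IEEE Trans. on Information Theory* 14(3):462–467, 1968

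[4] S. Dasgupta. Learning Polytrees. *Proc. 15th Conf. on Uncertainty in Artificial Intelligence*, 1999. arXiv:1301.6688

[5] R. Dechter. Decomposing a Relation into a Tree of Binary Relations. *J. of Computer and System Sciences* 41:2–24, 1990

[6] R. Dechter and J. Pearl. Structure Identification in Relational Data. *Artificial Intelligence* 58:237–270, 1992

[7] R. Diestel. *Graph Theory*, 5th edition. Springer, 2017

[8] U. Feige, M.M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the Domatic Number. *SIAM J. on Computing* 32(1):172–195, 2002

[9] D.R. Fulkerson. Note on Dilworth's Decomposition Theorem for Partially Ordered Sets. *Proc. American Mathematical Society* 7:701–702, 1956

[10] F. Gavril. The Intersection Graphs of Subtrees in Trees Are Exactly the Chordal Graphs. *J. of Combinatorial Theory, Series B* 16:47–56, 1974

[11] J. Gebhardt and R. Kruse. Learning Possibilistic Networks from Data. *Proc. 5th Int. Workshop on Artificial Intelligence and Statistics*, 233–244, 1995

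[12] G. Gottlob. On Minimal Constraint Networks. *Artificial Intelligence* 191–192:42–60, 2012. arXiv:1103.1604

[13] B. Kenig, P. Mundra, G. Prasaad, B. Salimi, and D. Suciu. Mining Approximate Acyclic Schemes from Relations. *Proc. ACM SIGMOD*, 2020. arXiv:1911.12933

[14] B. Kenig and N. Weinberger. Quantifying the Loss of Acyclic Join Dependencies. *Proc. 42nd ACM Symp. on Principles of Database Systems*, 2023. arXiv:2210.14572

[15] S. Khot. Improved Inapproximability Results for MaxClique, Chromatic Number and Approximate Graph Coloring. *Proc. 42nd IEEE Symp. on Foundations of Computer Science*, 2001

[16] I. Meiri, R. Dechter, and J. Pearl. Uncovering Trees in Constraint Networks. *Artificial Intelligence* 86:245–267, 1996

[17] N. Srebro. Maximum Likelihood Bounded Tree-Width Markov Networks. *Artificial Intelligence* 143:123–138, 2003

[18] D. Zuckerman. Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3:103–128, 2007
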